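# A Short Proof of the 2(√2−1) Bound for Thread Assignment and Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *assign and allocate (AA)* problem, $n$ threads are placed on $m$ identical servers with $C$ units of resource each, and every server's resource is divided among its threads so as to maximize total utility. For nonnegative, nondecreasing concave utility functions, Lai *et al.* gave two greedy algorithms with approximation ratio $\alpha=2(\sqrt2-1)>0.828$. We give a much shorter proof of this theorem, consisting of one counting lemma and the two-term AM–GM inequality. The proof covers both algorithms, with any tie-breaking. It also shows that the sorting in the faster algorithm can be replaced by selecting the $m$ most valuable threads. Finally, we show that $\alpha$ is the exact worst-case ratio of these algorithms when $m$ is unrestricted.

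## I. Introduction

This paper revisits the problem of running threads on several servers with limited resources. A solution chooses a server for each thread, and the share of that server's resource which the thread receives. Each thread has a utility depending on its share, and the sum of the utilities is to be maximized. Lai *et al.* [1], [2] introduced this *assign and allocate (AA)* problem as a model for web hosting, virtual machine sizing and cache partitioning.

Their main theorem says that for concave utilities, a greedy algorithm obtains at least $\alpha=2(\sqrt2-1)$ times the optimum. The algorithm first pools the servers to compute a target allocation for each thread. It then places the threads one at a time, and a few of them fall short of their targets. The difficulty is to bound the utility these threads lose.

The proof in [1] bounds the *total resource* received by these threads. To convert this into a bound on utility, it proves that their allocations are ordered by utility per unit of resource. It then applies Chebyshev's sum inequality, a lemma on minimizing a ratio of multivariate affine functions, the Cauchy–Schwarz inequality, and a final minimization by calculus.

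We avoid all five steps by bounding a different quantity. If these threads receive fractions $p_i$ of their targets, then
$$\sum_i \frac1{p_i}\le m.$$
The theorem follows by applying $p+(1-\alpha)/p\ge\alpha$ to each thread separately.

Our contributions, all for nonnegative, nondecreasing concave utilities, are as follows.

1. We give a short proof that both algorithms of [1] achieve ratio $\alpha$ (Theorems V.17 and VI.1 there). As in [1], the guarantee holds even against the optimum of the pooled problem. The core of the proof is Lemma IV.2 and Theorem IV.3 below.
2. We show that after the $m$ most valuable threads are placed, the order of the others does not affect the guarantee. For integer allocations this gives running time $O(n(\log mC)^2)$, without the assumption $\log n=O((\log mC)^2)$ that [1] uses to absorb the cost of sorting.
3. We give instances on which the algorithms' ratio to the true optimum tends to $\alpha$ as $m$ and $C$ grow. The example in [1] has ratio $5/6$.

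Section II discusses earlier work and Section III defines the problem. Section IV contains the proof and applies it to the first algorithm. Section V treats the faster algorithm, and Section VI concludes.

## II. Related Works

The closest work is [1] and its conference version [2], which contain the only proof of the theorem that we know of. Algorithms 1 and 2 are theirs. So are the pooled relaxation, the linear lower bound on utilities, the division into full and unfull threads, and the use of the first $m$ threads to pay for the loss. The observations about leftover resource in the proof of our Lemma IV.2 also occur in the proofs of their Lemmas V.5 and V.7. We reprove all that we use. The new steps are to turn these observations into a bound on $\sum_i 1/p_i$, and to finish thread by thread with AM–GM.

For one server and concave utilities, Fox [3] gave an optimal greedy algorithm, and Galil and Megiddo [4] gave a faster one. The latter is the only outside result we need. As in [1], it enters only the running times.

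AA is also related to knapsack problems. Chekuri and Khanna [5] gave a polynomial time approximation scheme for multiple knapsack. Fairstein *et al.* [6] gave a randomized scheme for multiple-choice multiple knapsack, which applies to AA if every integer allocation is listed as an item. This yields a better ratio, but through much heavier machinery, and it does not give a deterministic near-linear time algorithm.

When every utility has the form $\min(x,d_i)$, AA becomes early work maximization with a common due date. Györgyi and Kis [7] and Li [8] studied approximation schemes for this problem; see [9] for recent work and further references. Placing each job on a least loaded machine is Graham's list scheduling rule [10]. To our recollection, the constant $1/\alpha\approx1.207$ has also appeared in analyses of its longest-job-first version for early work, and we claim nothing new for that special case. In AA, threads may have very different utilities per unit of resource.

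## III. Model

There are $m$ servers, each with $C>0$ units of resource, and a set $T=\{1,\dots,n\}$ of threads. Thread $i$ has a nondecreasing concave utility function $f_i:[0,C]\to\mathbb R_{\ge0}$. An *assignment* gives each thread a server and an allocation $c_i\ge0$, such that the allocations on each server sum to at most $C$. Its utility is $F=\sum_{i\in T}f_i(c_i)$. We write $F^*$ for the optimal utility.

The approximation bounds hold whether allocations are real or integral. For running times, we take $C$ and the allocations to be integers and let each evaluation of an $f_i$ take constant time. This is the setting of the subroutine [4] on which [1] relies.

## IV. Approximation Algorithm for Concave Functions

We first recall the relaxation and the first algorithm of [1]. We then isolate two rules which the algorithm follows, and prove the bound from these rules alone.

### A. Linearization

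**Definition IV.1.** A *target vector* is a vector $(\hat c_1,\dots,\hat c_n)\in[0,C]^n$ with $\sum_i\hat c_i\le mC$. The *value* of thread $i$ is $v_i=f_i(\hat c_i)$. A target vector maximizing $\sum_i v_i$ is called *super-optimal*, and this maximum is denoted $\hat F$.

The allocations in any assignment form a target vector, so $F^*\le\hat F$. Also, concavity and $f_i(0)\ge0$ give
$$f_i(p\,\hat c_i)\ \ge\ p f_i(\hat c_i)+(1-p)f_i(0)\ \ge\ p\,v_i\qquad(0\le p\le1).\tag{1}$$

### B. Algorithm description

Each algorithm in this paper starts from a target vector and places the threads one at a time. Let $C_j$ be the resource remaining on server $j$, initially $C$. A thread $i$ placed on server $j$ receives $c_i=\min(\hat c_i,C_j)$, and this amount is subtracted from $C_j$. The result is always a valid assignment.

Thread $i$ is *full* if $c_i=\hat c_i$, and *unfull* otherwise. Let $D$ be the set of full threads and $E$ the set of unfull threads.

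> **Algorithm 1** (from [1]). Compute a super-optimal target vector. Then repeat the following until all threads are placed.
>
> (a) If $\hat c_i\le C_j$ for some unplaced thread $i$ and server $j$, choose such a pair with the largest $v_i$, and place $i$ on $j$.
>
> (b) Otherwise, choose an unplaced thread $i$ and a server $j$ maximizing $v_iC_j/\hat c_i$, and place $i$ on $j$.

We call a sequence of placements *greedy* if it obeys the following rules.

- **R1.** Each of the first $m$ threads placed has value at least that of every thread placed after the $m$-th.
- **R2.** Each unfull thread is placed on a server with the most remaining resource at that time.

*An example execution.* Let $m=3$ and $C=10$, and let five threads have targets $8,8,8,3,3$, with values equal to their targets. The first three threads take one server each, leaving 2 units on every server. The last two are unfull and receive 2 units each. Thus $\sum_{i\in E}\hat c_i/c_i=\frac32+\frac32=m$. The next lemma shows that this sum never exceeds $m$.

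### C. Algorithm analysis

**Lemma IV.2.** *Under R2, every $i\in E$ has $c_i>0$, and*
$$\sum_{i\in E}\frac{\hat c_i}{c_i}\le m.$$

*Proof.* Assume $E\neq\emptyset$. Let $C_j$ be the resource left on server $j$ at the end, and let $h=\max_jC_j$. Since the targets sum to at most $mC$,
$$0<\sum_{i\in E}(\hat c_i-c_i)\le mC-\sum_{i\in T}c_i=\sum_{j=1}^mC_j,$$
and so $h>0$.

An unfull thread takes everything left on its server. Remaining resources never increase, so R2 gives $c_i\ge h>0$ for all $i\in E$. In particular, no two unfull threads share a server, as the later one would receive nothing. Hence at least $|E|$ servers end with no resource, and $\sum_jC_j\le(m-|E|)h$. Therefore
$$\sum_{i\in E}\frac{\hat c_i}{c_i}=|E|+\sum_{i\in E}\frac{\hat c_i-c_i}{c_i}\le|E|+\frac{(m-|E|)h}{h}=m.\qquad\blacksquare$$

The lemma lets the full threads pay for the unfull ones.

**Theorem IV.3.** *For any target vector, every greedy sequence of placements has $F\ge\alpha\sum_{i\in T}v_i$.*

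*Proof.* If $E=\emptyset$, then $F=\sum_iv_i$. Otherwise, let $\gamma=\max_{i\in E}v_i$, and let $p_i=c_i/\hat c_i$ for $i\in E$.

When each of the first $m$ threads is placed, some server still has all $C$ units. So these threads are full by R2, and they have value at least $\gamma$ by R1. Together with Lemma IV.2, this gives
$$\sum_{i\in D}v_i\ \ge\ m\gamma\ \ge\ \sum_{i\in E}\frac{v_i}{p_i}.\tag{2}$$
Using (1), and then applying (2) to a $1-\alpha$ fraction of the sum over $D$, we get
$$F\ \ge\ \sum_{i\in D}v_i+\sum_{i\in E}p_iv_i\ \ge\ \alpha\sum_{i\in D}v_i+\sum_{i\in E}\Big(p_i+\frac{1-\alpha}{p_i}\Big)v_i.$$
Since $1-\alpha=(\sqrt2-1)^2$, AM–GM gives $p_i+(1-\alpha)/p_i\ge2\sqrt{1-\alpha}=\alpha$. Hence $F\ge\alpha\sum_{i\in T}v_i$. $\blacksquare$

The last step also explains the constant: $\alpha$ is the positive solution of $\alpha=2\sqrt{1-\alpha}$.

### D. Solving the concave problem

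It remains to check the two rules for Algorithm 1.

**Theorem IV.4.** *With any tie-breaking, Algorithm 1 achieves $F\ge\alpha\hat F\ge\alpha F^*$.*

*Proof.* In each of the first $m$ iterations some server is unused, and every thread fits on it. So step (a) picks a most valuable unplaced thread, and R1 holds. Unfull threads are placed only in step (b). If the chosen thread has $v_i>0$, then maximizing $v_iC_j/\hat c_i$ forces $C_j$ to be largest, as R2 requires. If R2 is never violated, Theorem IV.3 gives the result.

Otherwise, consider the first violation. The maximum in step (b) is then $0$, although some server has resource left, so all unplaced threads have value $0$. Apply Theorem IV.3 to the threads placed before this iteration. Their values sum to $\hat F$, and the other threads contribute nonnegative utility. $\blacksquare$

The constant cannot be improved for this algorithm, even if we compare with $F^*$ rather than $\hat F$.

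**Theorem IV.5.** *For every $\epsilon>0$ there is an instance on which every greedy sequence of placements from a super-optimal target vector has $F\le(\alpha+\epsilon)F^*$. This includes every run of Algorithm 1.*

*Proof.* Take integers $1\le k<m$ and $w\ge1$, and let $C=(w+1)m$. There are $m$ *large* threads with utility $\min(x,C-k)$, and $k$ *small* threads with utility $w\min(x,m)$. Since $m(C-k)+km=mC$, the unique super-optimal target vector gives $C-k$ to each large thread and $m$ to each small one. All values are positive, so every run of Algorithm 1 is greedy.

The large threads have value $C-k>wm$, so they are placed first and are full. As $2(C-k)>C$, they occupy different servers, leaving $k$ units on each. By R2, every small thread then receives $k$ units. Thus
$$F=m(C-k)+wk^2\le w(m^2+k^2)+m^2.$$
Giving each large thread only $C-m=wm$ units instead leaves room for a full small thread on every server. So $F^*\ge w(m^2+mk)$. With $x=k/m$,
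$$\frac F{F^*}\le\frac{1+x^2+1/w}{1+x}.$$
As $w\to\infty$ and $x\to\sqrt2-1$, the right side tends to $(4-2\sqrt2)/\sqrt2=\alpha$. $\blacksquare$

For the running time we use the following published result.

**Fact IV.6** (Galil and Megiddo [4]). *Given $n$ nondecreasing concave functions on $\{0,\dots,M\}$, each evaluable in constant time, an integer division of $M$ units maximizing their sum can be found in $O(n(\log M)^2)$ time.*

**Theorem IV.7.** *The running time of Algorithm 1 is $O(mn^2+n(\log mC)^2)$.*

*Proof.* Extend each $f_i$ by the constant $f_i(C)$ beyond $C$, which keeps it concave. Apply Fact IV.6 with $M=mC$, and lower any allocation above $C$ to $C$. This loses no utility, so it yields a super-optimal target vector. Each of the $n$ iterations then examines at most $mn$ pairs. $\blacksquare$

## V. A Faster Algorithm for Concave Functions

### A. Algorithm description

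The second algorithm of [1] fixes the order of the threads in advance.

> **Algorithm 2** (from [1]). Compute a super-optimal target vector. Sort the threads by nonincreasing $v_i$, then re-sort all but the first $m$ by nonincreasing $v_i/\hat c_i$. In this order, place each thread on a server with the most remaining resource.

The analysis in [1] needs the second sort in order to apply Chebyshev's inequality. Theorem IV.3 makes no use of it, so any convention may be adopted when $\hat c_i=0$. For the same reason, the algorithm can be simplified.

> **Algorithm 3.** Compute a super-optimal target vector. List $\min(m,n)$ threads of largest value first, followed by the others in any order. In this order, place each thread on a server with the most remaining resource.

### B. Algorithm analysis

**Theorem V.1.** *With any tie-breaking, Algorithms 2 and 3 achieve $F\ge\alpha\hat F\ge\alpha F^*$. Neither achieves a larger constant ratio on all instances.*

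*Proof.* Both obey R1 and R2 by construction, so Theorems IV.3 and IV.5 apply. $\blacksquare$

**Theorem V.2.** *The running time of Algorithm 3 is $O(n(\log mC)^2)$. Algorithm 2 needs an additional $O(n\log n)$ time.*

*Proof.* The targets are found in $O(n(\log mC)^2)$ time, as in Theorem IV.7. If $n\le m$, each thread can be put on an unused server. Otherwise, one pass with a min-heap of size $m$ finds $m$ threads of largest value in $O(n\log m)$ time. Keeping the $C_j$ in a max-heap, the placements also take $O(n\log m)$ time. Algorithm 2 additionally sorts twice. $\blacksquare$

Under the assumption $\log n=O((\log mC)^2)$ made in [1], this recovers the $O(n(\log mC)^2)$ bound stated there for Algorithm 2.

## VI. Conclusion

We gave a short proof of the $2(\sqrt2-1)$ approximation theorem of Lai *et al.* for AA with concave utilities. The reciprocals of the fractions received by the unfull threads sum to at most $m$, and AM–GM turns this into the guarantee. The proof covers both original algorithms and a version without sorting, and the constant is tight for all three.

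The argument uses identical capacities to ensure that the $m$ most valuable threads are full. It would be interesting to find a comparably short analysis for servers of different capacities, a setting left open in [1].

## References

[1] P. Lai, R. Fan, X. Zhang, W. Zhang, F. Liu and J. T. Zhou, "Utility optimal thread assignment and resource allocation in multi-server systems," arXiv:1507.01101. Statement numbers refer to this extended version.

[2] P. Lai, R. Fan, W. Zhang and F. Liu, "Utility maximizing thread assignment and resource allocation," in *Proc. IEEE IPDPS*, 2016.

[3] B. Fox, "Discrete optimization via marginal analysis," *Management Science*, vol. 13, no. 3, 1966.

[4] Z. Galil and N. Megiddo, "A fast selection algorithm and the problem of optimum distribution of effort," *Journal of the ACM*, vol. 26, no. 1, 1979.

[5] C. Chekuri and S. Khanna, "A polynomial time approximation scheme for the multiple knapsack problem," *SIAM Journal on Computing*, vol. 35, no. 3, 2005.

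[6] Y. Fairstein, A. Kulik and H. Shachnai, "Modular and submodular optimization with multiple knapsack constraints via fractional grouping," arXiv:2007.10470.

[7] P. Györgyi and T. Kis, "A common approximation framework for early work, late work, and resource leveling problems," *European Journal of Operational Research*, vol. 286, no. 1, 2020.

[8] W. Li, "Improved approximation schemes for early work scheduling on identical parallel machines with common due date," arXiv:2007.12388.

[9] "Maximizing early work on identical parallel machines via the configuration LP," arXiv:2612.29277.

[10] R. L. Graham, "Bounds on multiprocessing timing anomalies," *SIAM Journal on Applied Mathematics*, vol. 17, no. 2, 1969.
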